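# A DIRECT PROOF OF THE INFORMATION COST OF RISK GROUPING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A representation chosen before risk budgets are known must support good decisions under all of them. Anonymous (2026) proved that, with severe errors divided into $m$ groups, the best $M$-message representation has frontier error $\Theta(M^{-2/m})$. We give a short, self-contained proof of the full theorem with explicit constants. For the upper bound, we rearrange an arbitrary policy along the diagonals of a grid. No risk increases, and accuracy is lost in only one cell per diagonal. For the lower bound, we constrain one group at a time and integrate a scalar inequality. The proof uses no minimax theorem, penalty formulation or nonlinear change of variables. It also shows that three of the source assumptions can be dropped.

## 1 INTRODUCTION

A verifier may wrongly approve a claim that has partial support, or one that has none. Its user may limit these mistakes jointly or separately, and may choose the limits only after the verifier's output has been compressed. The compressed output must then serve every choice of limits.

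The grouping theorem of Anonymous (2026, Theorem 4.2) determines the price of this flexibility. With $m$ limits and $M$ messages, the unavoidable increase in prediction error has order $M^{-2/m}$. The original proof first uses an exact penalty and a minimax theorem to replace budgets by weights. It then computes the density of a decision state through a projective transformation, and analyzes an $m$-parameter family of decision boundaries.

Our main observation is that both bounds can be proved directly at the level of budgets. Along a diagonal of the state grid, all the risks rank the cells in the same order. Using the earliest cells first therefore helps every constraint at once, and we never need to identify an optimal policy. In the other direction, budgets that constrain a single group already force the message to locate one coordinate of the state. Adding over the groups locates the whole state.

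The complete proof consists of one volume estimate and these two arguments. It uses no lemma from the original paper.

## 2 RELATED WORK

**Frontier-preserving representation** is the subject of Anonymous (2026), which contains the only earlier proof of the theorem known to us. We take from that paper the model, the decision state, its weighted message centers and the grid encoder. We also keep its plan for the lower bound: average threshold regrets to obtain a squared error, then compare volumes. Our contributions are the diagonal decoder, the reduction to one constraint at a time, and an affine proof of the volume estimate.

**Decision-based quantization** measures compression by its effect on later decisions (Varshney & Varshney, 2008). Whitmeyer (2026) characterizes the finite summaries that no summary of the same size dominates. The exponent $2/m$ and the volume comparison are classical for squared error (Graf & Luschgy, 2000). The same power law governs the loss of mutual information in channel degrading (Tal, 2015; Kartowsky & Tal, 2017).

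**Mixtures of threshold losses** represent proper scoring rules (Schervish, 1989) and consistent scores for a mean (Ehm et al., 2016). Kleinberg et al. (2023) use them to forecast for an unknown decision maker. Our lower bound uses the simplest instance, in which integrating a hinge produces a square.

**Greedy allocation and chain partitions** supply the ingredients of our upper bound. Filling in order of cost per unit benefit solves a problem with one constraint (Neyman & Pearson, 1933; Dantzig, 1957), and our inequality (9) adapts the usual Neyman–Pearson comparison. Partitioning a grid into diagonals is a standard way to bound weak antichains; see Engel et al. (2018, Section 1). We apply the greedy rule on each diagonal.

## 3 PROBLEM SETUP

We recall the model of Anonymous (2026).

### 3.1 Prediction and Grouped Risks

Labels $Y$ and actions $A$ take values in $\{1,\dots,k,S\}$. The source is a random posterior vector $W\in[0,1]^k$, with $\Pr(Y=i\mid W)=W_i$ and the remaining probability on $S$. Fix a partition $\mathcal G=\{G_1,\dots,G_m\}$ of $\{1,\dots,k\}$ into nonempty groups. The primary risk and the group risks are

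$$R_0=\Pr(A\ne Y),\qquad R_g=\Pr(Y\in G_g,\ A=S)\quad(1\le g\le m).$$

### 3.2 Representations and Frontier Error

An $M$-message encoder is a measurable Markov kernel $Q$ from $W$ to a message $Z$ with at most $M$ values, where $Y-W-Z$ is a Markov chain. A policy based on $I\in\{W,Z\}$ draws its action from a distribution depending measurably on $I$. We call a policy based on $Z$ a decoder. For a budget $\alpha\in[0,1]^m$, let

$$F_I(\alpha)=\inf\{R_0(\pi):\ \pi\text{ is based on }I,\ R_g(\pi)\le\alpha_g\text{ for }1\le g\le m\}.$$

The frontier error of $Q$ and the optimal frontier error are

$$D_{\mathcal G}(Q)=\sup_{\alpha\in[0,1]^m}\big(F_Z(\alpha)-F_W(\alpha)\big),\qquad \mathcal E_M^{\mathcal G}=\inf_Q D_{\mathcal G}(Q).$$

Thus the decoder may depend on the budget, while the encoder may not.

### 3.3 Source Conditions and Decision State

Write $\Delta(w)=1-w_1-\sum_{i=1}^k w_i$.

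**Assumption 3.1 (Source).** The vector $W$ has a Lebesgue density $f$ supported on a compact convex set $K\subset\mathbb R^k$ with nonempty interior, and $0<f_-\le f\le f_+<\infty$ almost everywhere on $K$. Each $w\in K$ satisfies $w_i>0$ for all $i$, $w_1>w_i$ for $i>1$, and $\Delta(w)>0$.

Define the group probabilities $q$ and the decision state $a\in\mathbb R^m$ by

$$q_g(w)=\sum_{i\in G_g}w_i,\qquad a(w)=\frac{q(w)}{\Delta(w)}.$$

We omit the argument when it is $W$. By compactness, $b=\min_{w\in K,\,i}w_i$ is positive and $L=1/\min_K\Delta$ is finite. Since $b\le q_g<1$,

$$1/L\le\Delta\le1,\qquad b\le a_g<L. \tag{1}$$

## 4 THEORY: THE GROUPING LAW WITHOUT DUALITY

We first describe the decoder for one and two budgets, then state the theorem and compare the two proofs. Appendix A contains the complete proof, and Appendix B gives an extension.

### 4.1 One Budget versus Two

Choosing $S$ instead of action 1 improves accuracy by $\Delta$ and adds $\Delta a_g$ to risk $g$. So $a_g$ is the price of accuracy in units of that risk. With one budget, a decoder should use the cheapest messages first. If the messages are $n$ equal intervals of prices, at most one is partly used. That interval has width $O(1/n)$ and probability $O(1/n)$, which accounts for a loss of $O(n^{-2})$.

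With two budgets, the two prices can rank messages differently. However, an $n\times n$ grid splits into $2n-1$ diagonals, and on each diagonal the rankings agree. Each diagonal then has at most one partly used cell, of width $O(1/n)$ and probability $O(n^{-2})$. The total loss is again $O(n^{-2})$, now with $n^2$ messages.

### 4.2 The General Grouping Law

**Theorem 4.1 (Grouping theorem of Anonymous, 2026, with explicit constants).** *Under Assumption 3.1, for every partition $\mathcal G$ into $m$ nonempty groups and every integer $M\ge1$,*

$$\frac{M^{-2/m}}{8mL^3(2f_+)^{2/m}}\ \le\ \mathcal E_M^{\mathcal G}\ \le\ \frac{4mf_+L^{m+1}}{b}\,M^{-2/m}. \tag{2}$$

*The lower bound applies to all measurable randomized encoders with at most $M$ messages. The upper bound is met by a deterministic encoder.*

The numbers $b$, $L$ and $f_+$ depend only on the source, so one source serves all partitions. The table shows what replaces each step of the original proof.

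| Step in Anonymous (2026) | Replacement |
|---|---|
| Exact penalty, Sion's minimax theorem and the frontier–value identity (Lemma A.2) | Not needed |
| Projective change of variables, convexity of the image and two-sided density bounds (Lemma A.4) | An upper bound from one affine map |
| Boundary integral over $m$ weights, a quadratic-form estimate and a Lipschitz inverse (Lemma A.6) | $\int_0^L(t-x)_+\,dt=(L-x)^2/2$ |
| Volume comparison (Lemma A.7) | The same idea, with cubes |
| Slab estimate uniform over weights, transferred to budgets by duality (Lemma A.8) | Greedy filling of diagonals |

### 4.3 Which Source Conditions Matter

The proof never uses the convexity of $K$ or the lower density bound $f_-$. Changing the grid spacing also removes the need for $b>0$, on which the original multiplier bound $2/b$ depends.

**Proposition 4.2 (Weaker source conditions).** *Suppose only that $W$ has a density bounded by $f_+$, and that almost surely $W_1=\max_iW_i$ and $\Delta\ge1/L$ for some $0<L<\infty$. Then Theorem 4.1 holds with the upper bound replaced by $2^{m+3}mf_+L^mM^{-2/m}$.*

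## 5 DISCUSSION AND CONCLUSION

The grouping law follows from one-dimensional reasoning in two sets of directions. Coordinate directions give the lower bound, because each group can be constrained alone. The diagonal direction gives the upper bound, because all groups agree on its order.

The lower bound uses only budgets in which a single group is constrained. The full order of the information cost is therefore present even if the user will impose just one limit, provided the encoder does not know which.

Like the original theorem, our argument concerns a single risky action. With several such actions the cells need not have a common order, and we make no claim about that setting.

## REFERENCES

Anonymous. The information cost of asymmetric risk control. Submission to ICLR 2027, 2026.

George B. Dantzig. Discrete-variable extremum problems. *Operations Research*, 5(2), 1957.

Werner Ehm, Tilmann Gneiting, Alexander Jordan, and Fabian Krüger. Of quantiles and expectiles: Consistent scoring functions, Choquet representations and forecast rankings. *Journal of the Royal Statistical Society, Series B*, 78(3), 2016. arXiv:1503.08195.

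Konrad Engel, Themis Mitsis, Christos Pelekis, and Christian Reiher. Projection inequalities for antichains. arXiv:1812.06496, 2018.

Siegfried Graf and Harald Luschgy. *Foundations of Quantization for Probability Distributions*. Lecture Notes in Mathematics 1730. Springer, 2000.

Assaf Kartowsky and Ido Tal. Greedy-merge degrading has optimal power-law. arXiv:1703.04923, 2017.

Robert Kleinberg, Renato Paes Leme, Jon Schneider, and Yifeng Teng. U-calibration: Forecasting for an unknown agent. arXiv:2307.00168, 2023.

Jerzy Neyman and Egon S. Pearson. On the problem of the most efficient tests of statistical hypotheses. *Philosophical Transactions of the Royal Society A*, 231, 1933.

Mark J. Schervish. A general method for comparing probability assessors. *The Annals of Statistics*, 17(4), 1989.

Ido Tal. On the construction of polar codes for channels with moderate input alphabet sizes. arXiv:1506.08370, 2015.

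Kush R. Varshney and Lav R. Varshney. Quantization of prior probabilities for hypothesis testing. *IEEE Transactions on Signal Processing*, 56(10), 2008.

Mark Whitmeyer. Bins. arXiv:2609.27888, 2026.

## A COMPLETE PROOF OF THEOREM 4.1

We write $x_+=\max\{x,0\}$ and $\mathbb E[X;E]=\mathbb E[X\mathbf 1_E]$. The norm $\|\cdot\|$ is Euclidean.

### A.1 Two actions and a volume estimate

Given $(W,Z)$, action $i\le k$ is wrong with probability $1-W_i\ge1-W_1$ and incurs no group risk. Hence, at both information levels, we may restrict to the actions 1 and $S$. We identify a policy with its probability $\pi\in[0,1]$ of choosing $S$, a function of $W$ or of $Z$. Action $S$ is wrong with conditional probability $\sum_iW_i=1-W_1-\Delta$, so

$$R_0(\pi)=\mathbb E[1-W_1]-\mathbb E[\Delta\pi],\qquad R_g(\pi)=\mathbb E[\Delta a_g\pi]. \tag{3}$$

We call $\mathbb E[\Delta\pi]$ the *gain* of $\pi$.

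**Lemma A.1 (Probability of a box).** *For every $\ell\in\mathbb R^m$ and every box $H=\prod_g[0,h_g]$,*

$$\Pr(a\in\ell+H)\le f_+\operatorname{vol}(H).$$

*Proof.* Since $a\ge0$, raising the negative coordinates of $\ell$ to zero can only enlarge the event. So assume $\ell\ge0$. Since $0<\Delta\le1$, the event implies

$$q-\Delta\ell=\Delta\,(a-\ell)\in H.$$

Select one coordinate of $w$ from each group and fix the other $k-m$. As a function of the selected coordinates, $q(w)-\Delta(w)\ell$ is affine with matrix $I_m+\ell\gamma^\top$, where $\gamma\in\{1,2\}^m$ lists their coefficients in $-\Delta$. The determinant is $1+\gamma^\top\ell\ge1$, so the preimage of $H$ has volume at most $\operatorname{vol}(H)$. Integrate the fixed coordinates over $[0,1]^{k-m}$ and use $f\le f_+$. ∎

### A.2 Lower bound for randomized encoders

Fix any encoder $Q$ with at most $M$ messages, and put $D=D_{\mathcal G}(Q)$. The weighted center

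$$\hat a=\frac{\mathbb E[\Delta a\mid Z]}{\mathbb E[\Delta\mid Z]}\in[0,L]^m$$

takes at most $M$ values. By its definition, for every group $g$ and every function $\varphi$,

$$\mathbb E[\Delta\,(a_g-\hat a_g)\,\varphi(Z)]=0. \tag{4}$$

**Constrain one group.** Fix $g$ and $t\in[0,L]$, and let $\pi=\mathbf 1\{a_g<t\}$. Take $\alpha_g=R_g(\pi)$ and set the other budgets to 1. Then $F_Z(\alpha)\le F_W(\alpha)+D\le R_0(\pi)+D$. The feasible decoders form a nonempty compact polytope, so some decoder $\sigma$ attains $F_Z(\alpha)$. By (3),

$$\mathbb E[\Delta\sigma]\ge\mathbb E[\Delta\pi]-D,\qquad \mathbb E[\Delta a_g\sigma]\le\mathbb E[\Delta a_g\pi].$$

Multiply the first inequality by $t$, subtract the second, and apply (4):

$$\mathbb E[\Delta\,(t-a_g)_+]-tD\ \le\ \mathbb E[\Delta\,(t-a_g)\sigma]\ =\ \mathbb E[\Delta\,(t-\hat a_g)\sigma]\ \le\ \mathbb E[\Delta\,(t-\hat a_g)_+]. \tag{5}$$

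**Integrate the threshold.** For $x\in[0,L]$ we have $\int_0^L(t-x)_+\,dt=(L-x)^2/2$. Integrating the two ends of (5) over $t\in[0,L]$ gives

$$L^2D\ \ge\ \mathbb E\big[\Delta\,\big((L-a_g)^2-(L-\hat a_g)^2\big)\big]\ =\ \mathbb E[\Delta\,(a_g-\hat a_g)^2].$$

The equality uses (4) with $\varphi(Z)=L-\hat a_g$. Summing over $g$ and using $\Delta\ge1/L$, we obtain

$$\mathbb E\|a-\hat a\|^2\le mL^3D. \tag{6}$$

**Compare volumes.** Center a cube of side $h=(2f_+M)^{-1/m}$ at each value of $\hat a$. By Lemma A.1, the state $a$ lies in their union with probability at most $Mf_+h^m=1/2$. Outside the union, $\|a-\hat a\|\ge h/2$. Thus (6) gives $h^2/8\le mL^3D$, which is the lower bound in (2). ∎

### A.3 Deterministic encoder and upper bound

Let $n=\lfloor M^{1/m}\rfloor$ and $h=L/n$. The encoder rounds each coordinate down:

$$Z=\lfloor a/h\rfloor\in\{0,\dots,n-1\}^m.$$

It uses at most $M$ messages. Partition them into *diagonals*, the maximal sequences $z,\ z+\mathbf 1,\ z+2\cdot\mathbf 1,\dots$, where $\mathbf 1=(1,\dots,1)$. Each diagonal starts at a point with a zero coordinate, so there are at most $mn^{m-1}$ of them.

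Let $\pi$ be any policy based on $W$. We construct a decoder $\sigma$ separately on each diagonal $\Gamma$.

**Fill the diagonal in order.** Start from $\tau=0$ on $\Gamma$. Raise its values continuously to 1, one message at a time in increasing order, and stop when

$$\mathbb E[\Delta\tau;\,Z\in\Gamma]=\mathbb E[\Delta\pi;\,Z\in\Gamma]. \tag{7}$$

Equality is reached because $0\le\pi\le1$. There is then a *pivot* $p\in\Gamma$ such that $\tau=1$ before $p$ and $\tau=0$ after $p$.

Let $\ell=hp$ be the lower corner of the pivot cell, and let $\theta=(1-h/b)_+$. Since $a_g\ge b$, we have $\theta a_g\le(a_g-h)_+$. Hence

$$\theta a_g\le\ell_g\le a_g\qquad\text{on }\{Z=p\},\text{ for every }g. \tag{8}$$

Set $\sigma=\theta\tau$ at the pivot and $\sigma=\tau$ elsewhere on $\Gamma$.

**No group risk increases.** For every $g$, on the event $\{Z\in\Gamma\}$,

$$(\sigma-\pi)\,a_g\le(\tau-\pi)\,\ell_g. \tag{9}$$

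There are three cases.

- Before the pivot, $\sigma=\tau=1\ge\pi$ and $a_g\le\ell_g$.
- After the pivot, $\sigma=\tau=0\le\pi$ and $a_g\ge\ell_g$.
- At the pivot, (8) gives $\sigma a_g\le\tau\ell_g$ and $\pi a_g\ge\pi\ell_g$.

Multiply (9) by $\Delta$ and take expectations over $\{Z\in\Gamma\}$. The right side vanishes by (7). Summing over diagonals gives $R_g(\sigma)\le R_g(\pi)$.

**Little gain is lost.** By (7), $\tau$ and $\pi$ have the same gain on $\Gamma$. By Lemma A.1, passing from $\tau$ to $\sigma$ loses at most

$$(1-\theta)\Pr(Z=p)\le\frac hb\,f_+h^m. \tag{10}$$

Summing over diagonals and using $n\ge M^{1/m}/2$ yields

$$R_0(\sigma)-R_0(\pi)\ \le\ mn^{m-1}\,\frac{f_+h^{m+1}}b\ =\ \frac{mf_+L^{m+1}}{b\,n^2}\ \le\ \frac{4mf_+L^{m+1}}b\,M^{-2/m}.$$

The decoder $\sigma$ meets every budget that $\pi$ meets, including budgets with zero coordinates. The encoder depends on neither $\pi$ nor the budget. Taking the infimum over feasible $\pi$ at each budget proves the upper bound in (2) and completes the proof of Theorem 4.1. ∎

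## B AN EXTENSION TO WEAKER SOURCE CONDITIONS

*Proof of Proposition 4.2.* Appendices A.1 and A.2 use only $W_1=\max_iW_i$, $f\le f_+$, $1/L\le\Delta\le1$ and $0\le a_g<L$. All of these still hold, so the lower bound is unchanged.

For the upper bound, repeat Appendix A.3 with $Z_g=\lfloor n\sqrt{a_g/L}\rfloor$. The grid interval with index $j$ now has length $L(2j+1)/n^2\le2L/n$. On a diagonal with pivot $p$, take

$$\ell_g=\frac{Lp_g^2}{n^2},\qquad j=\min_gp_g,\qquad\theta=\frac{j^2}{(j+1)^2}.$$

On the pivot cell, $\ell_g\le a_g<L(p_g+1)^2/n^2$. Since $\theta\le p_g^2/(p_g+1)^2$, inequality (8) holds. The cells of a diagonal are still ordered in every coordinate, so (9) holds and no group risk increases.

One side of the pivot cell has index $j$. By Lemma A.1, the loss in (10) becomes

$$(1-\theta)\Pr(Z=p)\ \le\ \frac{2j+1}{(j+1)^2}\cdot f_+\,\frac{L(2j+1)}{n^2}\Big(\frac{2L}n\Big)^{m-1}\ \le\ \frac{2^{m+1}f_+L^m}{n^{m+1}}.$$

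Summing over at most $mn^{m-1}$ diagonals and using $n\ge M^{1/m}/2$ gives the stated bound. ∎
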